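\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\boldsymbol{\beta}}
\newcommand{\xs}{\boldsymbol{\beta}^{\star}}
\newcommand{\xh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Mk}{\mathcal{M}_k^{\star}}

\title{Convex block-sparse recovery with expanders -- a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

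\begin{document}
\maketitle

\begin{abstract}
Expander matrices give linear sketches that are cheap to store and to apply. Kyrillidis, Bah, Hasheminezhad, Tran-Dinh, Baldassarre and Cevher showed that $\ell_{2,1}$-minimization recovers nearly block-sparse vectors from such sketches. Their proof, like the standard one for plain sparsity, sorts the error vector, cuts it into batches, and combines an estimate for each batch with a restricted isometry property.

We give a short proof directly from the definition of expansion, with no sorting, no batches and no isometry assumption. The columns are split once, by a rule borrowed from coding theory, and one triangle inequality is summed over the rows. The error constant improves, and for $k$ groups of any size only sets of at most $2k$ columns have to expand.
\end{abstract}

\section{Introduction}

Consider an unknown vector $\xs\in\R^p$ of which we see only the sketch $\y=\X\xs$, where $\X\in\R^{n\times p}$ and typically $n<p$. Suppose that the coordinates come in groups, and that most of $\xs$ sits on a few groups. A natural estimate of $\xs$ is then a solution of
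\begin{equation}\label{eq:program}
\min_{\x}\ \|\x\|_{2,1}\quad\text{subject to: }\ \X\x=\y,
\end{equation}
where $\|\cdot\|_{2,1}$ adds up the Euclidean norms of the groups \cite{YL}. This note is about why \eqref{eq:program} succeeds when $\X$ is sparse.

\medskip
\noindent\textbf{Sparse measurement matrices:}
For a binary matrix $\X$ and a set $\cS$ of columns, let $\Gamma(\cS)$ be the set of rows in which some column of $\cS$ has a one.

\begin{definition}\label{def:expander}
Let $\epsilon\in(0,1/2)$, and let $\X\in\{0,1\}^{n\times p}$ have exactly $d\ge1$ ones in each column. A set $\cS$ of columns \emph{expands} if $|\Gamma(\cS)|\ge(1-\epsilon)d|\cS|$. The matrix $\X$ is an \emph{$(s,d,\epsilon)$ expander} if every set of at most $s$ columns expands.
\end{definition}

Berinde et al.\ \cite{BGIKS} proved that such a matrix has the \emph{RIP-1} property
\begin{equation}\label{eq:rip}
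(1-2\epsilon)d\|\x\|_1\le\|\X\x\|_1\le d\|\x\|_1
\end{equation}
for all $s$-sparse $\x$. From it they derived an $\ell_1/\ell_1$ error guarantee for $\ell_1$-minimization.

\medskip
\noindent\textbf{Recovery under a block model:}
We work with disjoint groups of equal size.

\begin{definition}
A \emph{block structure} $\cM$ is a partition of $\{1,\dots,p\}$ into $M$ groups of size $g$. A vector is \emph{$k$-block sparse} if it is nonzero on at most $k$ groups.
\end{definition}

Property \eqref{eq:rip} for $k$-block sparse vectors is called \emph{model RIP-1}. It was used for non-convex recovery in \cite{IR,BBC}. Kyrillidis et al.\ \cite{KBH} then analyzed the convex program \eqref{eq:program}, by carrying the argument of \cite{BGIKS} over to groups.

\subsection{Contributions}
We reprove the main theorem of \cite{KBH}, with a smaller constant, by an argument that is simpler than theirs and than its prototype in \cite{BGIKS}. Given a set $\cS$ of $k$ columns, we single out the columns with more than $2\epsilon d$ ones in the rows $\Gamma(\cS)$, following an idea of Feldman et al.\ \cite{FMSSW}. These columns are few, so expansion limits the cancellation among them. Every other column, by definition, has little effect on those rows. The two observations give the null-space property at once, and the passage to groups takes one line. Section~\ref{sec:proof} contains the whole proof and uses no outside result.

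\section{Preliminaries}

The entry of $\X$ in row $j$ and column $i$ is $X_{ji}$, and $\Gamma(i):=\Gamma(\{i\})$. The vector $\z_{\cS}$ agrees with $\z$ on $\cS$ and is zero on the complement $\cS^c$. When a family of groups appears as a subscript, it stands for the union of its members.

\medskip
\noindent\textbf{The $\ell_{2,1}$-norm:}
We set $\|\z\|_{2,1}:=\sum_{\cG\in\cM}\|\z_{\cG}\|_2$. The Cauchy--Schwarz inequality in each group gives $\|\z\|_1\le\sqrt g\,\|\z\|_{2,1}$. Fix $1\le k\le M$, and let $\Mk$ consist of $k$ groups on which $\|\xs_{\cG}\|_2$ is largest. The error of the best $k$-block sparse approximation of $\xs$ is
\[
\sigma:=\|\xs-\xs_{\Mk}\|_{2,1}.
\]

\section{Problem statement}

Theorem 4.1 of \cite{KBH} states that, if $\X$ is a $(kg,d,\epsilon)$ expander with model RIP-1, then a solution $\xh$ of \eqref{eq:program} satisfies $\|\xh\|_{2,1}\le\|\xs\|_{2,1}$ and
\begin{equation}\label{eq:old}
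\|\xs-\xh\|_{2,1}\le\frac{2}{1-\frac{4\epsilon g}{1-2\epsilon}}\cdot\sigma .
\end{equation}
The denominator is understood to be positive, \textit{i.e.}, $4\epsilon g<1-2\epsilon$; see \cite[Section 6]{KBH}.

One point needs care. The statement assumes expansion of $kg$ columns, whereas the proof in \cite{KBH} applies it to $2kg$ columns. For $g=1$ the printed hypothesis is in general too weak (Appendix~\ref{app:g1}), and we take it to be expansion of order $2k$, as in that proof and in \cite{BGIKS}. For $g\ge2$ we want the theorem as printed.

\medskip
\noindent\textsc{Question:} {\it Does \eqref{eq:old} follow from expansion alone, without RIP-1 and without ordering the entries of the error?}

\section{Main result}

It does, and expansion of order $2k$ is enough for every group size.

\begin{theorem}\label{thm:main}
Let $\X$ be a $(2k,d,\epsilon)$ expander with $4\epsilon g<1$. Let $\xs\in\R^p$, and let $\xh$ be any solution of \eqref{eq:program} for $\y=\X\xs$. Then $\|\xh\|_{2,1}\le\|\xs\|_{2,1}$ and
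\[
\|\xs-\xh\|_{2,1}\le\frac{2}{1-4\epsilon g}\cdot\|\xs-\xs_{\Mk}\|_{2,1}.
\]
\end{theorem}

For $g\ge2$ we have $2k\le kg$, so every $(kg,d,\epsilon)$ expander is a $(2k,d,\epsilon)$ expander. Also, $4\epsilon g<4\epsilon g/(1-2\epsilon)$. Hence Theorem~\ref{thm:main} implies \eqref{eq:old}, as printed for $g\ge2$ and with the corrected hypothesis for $g=1$. The same proof handles noise.

\begin{corollary}\label{cor:noise}
Let $\X$ be as in Theorem~\ref{thm:main}. Let $\xh$ be any vector with $\|\xh\|_{2,1}\le\|\xs\|_{2,1}$, and put $\gamma:=\|\X(\xs-\xh)\|_1$. Then
\[
\|\xs-\xh\|_{2,1}\le\frac{2\sigma+(2\sqrt g/d)\,\gamma}{1-4\epsilon g}.
\]
\end{corollary}

If $n<p$, some two columns share a row. Their expansion gives $2d-1\ge2(1-\epsilon)d$, so $d\ge1/(2\epsilon)>2g$. Thus $2\sqrt g/d<1$, and we recover the error bound of \cite[Corollary 4.2]{KBH} as well.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

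Since $\xs$ is feasible, $\|\xh\|_{2,1}\le\|\xs\|_{2,1}$. Put $\z:=\xh-\xs$. We begin with the usual reduction. Use $\|\xh_{\cG}\|_2\ge\|\xs_{\cG}\|_2-\|\z_{\cG}\|_2$ for $\cG\in\Mk$, and $\|\xh_{\cG}\|_2\ge\|\z_{\cG}\|_2-\|\xs_{\cG}\|_2$ for the other groups. Summing gives $\|\xh\|_{2,1}\ge\|\xs\|_{2,1}-2\sigma+\|\z\|_{2,1}-2\|\z_{\Mk}\|_{2,1}$, and therefore
\begin{equation}\label{eq:cone}
\|\z\|_{2,1}\le2\sigma+2\|\z_{\Mk}\|_{2,1}.
\end{equation}
The last term is controlled by a lemma in which groups play no part.

\begin{lemma}\label{lem:nsp}
Let $\X$ be a $(2k,d,\epsilon)$ expander. For every set $\cS$ of $k$ columns and every $\z\in\R^p$,
\[
\|\z_{\cS}\|_1\le2\epsilon\|\z\|_1+\|\X\z\|_1/d .
\]
\end{lemma}

\begin{proof}
Let
\[
\cT:=\{i:\ |\Gamma(i)\cap\Gamma(\cS)|>2\epsilon d\}\supseteq\cS .
\]
Then $|\cT|<2k$. Otherwise $\cS$ and $k$ further columns of $\cT$ would cover fewer than $dk+(1-2\epsilon)dk=(1-\epsilon)d\cdot2k$ rows. So every subset of $\cT$ expands.

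For each row $j$, let $m_j$ be the largest of the numbers $X_{ji}|z_i|$, $i\in\cT$, and let $c_j\ge0$ be the sum of the others. For $t\ge0$, the rows with $m_j>t$ are exactly the neighbours of $\cT_t:=\{i\in\cT:|z_i|>t\}$. Hence
\begin{equation}\label{eq:levels}
\sum_j c_j=d\|\z_{\cT}\|_1-\sum_j m_j
=\int_0^\infty\bigl(d|\cT_t|-|\Gamma(\cT_t)|\bigr)\,\mathrm{d}t
\le\epsilon d\int_0^\infty|\cT_t|\,\mathrm{d}t=\epsilon d\|\z_{\cT}\|_1 .
\end{equation}

The triangle inequality in row $j$ gives $m_j\le c_j+\sum_{i\notin\cT}X_{ji}|z_i|+|(\X\z)_j|$. Each column of $\cS\subseteq\cT$ has all its $d$ ones in $\Gamma(\cS)$, so
\begin{equation}\label{eq:rows}
d\|\z_{\cS}\|_1\le\sum_{j\in\Gamma(\cS)}(m_j+c_j)
\le2\sum_j c_j+\sum_{i\notin\cT}|\Gamma(i)\cap\Gamma(\cS)|\,|z_i|+\|\X\z\|_1 .
\end{equation}
On the right, the first term is at most $2\epsilon d\|\z_{\cT}\|_1$ by \eqref{eq:levels}, and the second is at most $2\epsilon d\|\z_{\cT^c}\|_1$ by the definition of $\cT$.
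\end{proof}

Now form $\cS$ by taking, from each group of $\Mk$, one coordinate where $|z_i|$ is largest. With $\gamma=\|\X\z\|_1$, the lemma yields
\begin{equation}\label{eq:groups}
\|\z_{\Mk}\|_{2,1}\le\sqrt g\,\|\z_{\cS}\|_1\le2\epsilon\sqrt g\,\|\z\|_1+\frac{\sqrt g}{d}\gamma\le2\epsilon g\|\z\|_{2,1}+\frac{\sqrt g}{d}\gamma .
\end{equation}
By \eqref{eq:cone}, $(1-4\epsilon g)\|\z\|_{2,1}\le2\sigma+(2\sqrt g/d)\gamma$. The only property of $\xh$ that we used is $\|\xh\|_{2,1}\le\|\xs\|_{2,1}$, so this proves Corollary~\ref{cor:noise}. The case $\gamma=0$ is Theorem~\ref{thm:main}. \qed

\section{Comparison to state-of-the-art}

The simplest earlier argument that we know is that of \cite[Lemmas 9 and 16]{BGIKS}, which treats $g=1$. It bounds $\|\z_{\cS}\|_1$ by $\frac{2\epsilon}{1-2\epsilon}\|\z\|_1$ when $\X\z=\mathbf 0$. It proceeds by $(i)$ bounding the collisions in a sparse vector and deducing RIP-1, $(ii)$ sorting all coordinates of $\z$ and cutting them into batches of size $k$, $(iii)$ counting the edges from each batch into $\Gamma(\cS)$, and $(iv)$ bounding the entries of each batch by the average of the preceding one. Lemma 5.1 of \cite{KBH} assumes RIP-1 and carries out $(ii)$--$(iv)$ for groups. The textbook treatment \cite[Chapter 13]{FR} also uses sorted batches, and the recent account \cite[Appendix A.3]{STRIDE} still passes through RIP-1 to the same constant.

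Lemma~\ref{lem:nsp} replaces $(ii)$--$(iv)$ by the single count $|\cT|<2k$, and the split $\cT,\cT^c$ depends only on $\X$ and $\cS$. Of $(i)$ only the collision bound \eqref{eq:levels} remains. That bound is Lemma 9 of \cite{BGIKS}, proved here by integrating over level sets. The factor $1/(1-2\epsilon)$ disappears because each coordinate is charged once, either inside $\cT$ or outside it. The earlier proofs charge the coordinates of $\cS$ both in $(i)$ and in $(iv)$. The reduction \eqref{eq:cone} is standard and is the same as in \cite{BGIKS,KBH}.

The idea of enlarging $\cS$ by the columns that overlap $\Gamma(\cS)$ heavily, and of bounding their number by expansion, comes from the work of Feldman et al.\ \cite{FMSSW} on LP decoding of binary codes. Viderman \cite{Vid} simplified their proof, and a similar count appears in \cite[Lemma B.2]{GNPRS}. In \cite{FMSSW,Vid} the threshold is different, and the enlarged set serves to construct a dual witness from a flow or from Hall's theorem. Dimakis, Smarandache and Vontobel \cite{DSV} transfer such results to $\ell_1$-minimization by the row-wise triangle inequality that we also use. What we add is that, at the threshold $2\epsilon d$, the enlarged set and the collision bound give the null-space inequality directly, with no matching and no duality.

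Finally, keeping one coordinate per group in \eqref{eq:groups} is what lowers the order of expansion from $2kg$ to $2k$. Keeping more coordinates improves the dependence on $g$.

\begin{remark}
Let $g\ge2$ and let $\X$ be a $(kg,d,\epsilon)$ expander. Put into $\cS$ the $h:=\lfloor g/2\rfloor\ge g/3$ largest coordinates of $\z$ from each group of $\Mk$. Then $\|\z_{\Mk}\|_{2,1}\le\sqrt{g/h}\,\|\z_{\cS}\|_1\le\sqrt3\,\|\z_{\cS}\|_1$, and Lemma~\ref{lem:nsp} applies with $kh$ in place of $k$. So Theorem~\ref{thm:main} holds for this matrix with $4\epsilon\sqrt{3g}$ in place of $4\epsilon g$.
\end{remark}

\section{Conclusions}

The $\ell_{2,1}/\ell_{2,1}$ guarantee for expander sketches rests on two facts. Few columns overlap $\Gamma(\cS)$ heavily, and few columns cannot cancel one another by much. The block structure enters only through elementary norm inequalities. We have not tried to determine the best dependence of $\epsilon$ on $g$.

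\begin{small}
\begin{thebibliography}{99}

\bibitem{BBC} B.~Bah, L.~Baldassarre, and V.~Cevher. Model-based sketching and recovery with expanders. In \emph{SODA}, 2014. arXiv:1402.1035.

\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton Conference}, 2008. Numbering as in arXiv:0804.4666.

\bibitem{STRIDE} R.~Dagli, A.~Harrasse, L.~Zhang, F.~Draye, A.~Abdullah, B.~Sch\"olkopf, and Z.~Jin. STRIDE: training data attribution via sparse recovery from subset perturbations. arXiv:2606.05165, 2026.

\bibitem{DSV} A.~G. Dimakis, R.~Smarandache, and P.~O. Vontobel. LDPC codes for compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2012. arXiv:1012.0602.

\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J. Wainwright. LP decoding corrects a constant fraction of errors. \emph{IEEE Trans. Inform. Theory}, 53(1):82--89, 2007.

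\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GNPRS} A.~C. Gilbert, H.~Q. Ngo, E.~Porat, A.~Rudra, and M.~J. Strauss. $\ell_2/\ell_2$-foreach sparse recovery with low risk. arXiv:1304.6232, 2013.

\bibitem{IR} P.~Indyk and I.~Razenshteyn. On model-based RIP-1 matrices. arXiv:1304.3604, 2013.

\bibitem{KBH} A.~Kyrillidis, B.~Bah, R.~Hasheminezhad, Q.~Tran-Dinh, L.~Baldassarre, and V.~Cevher. Convex block-sparse linear regression with expanders -- provably. arXiv:1603.06313, 2016.

\bibitem{Vid} M.~Viderman. LP decoding of expander codes: a simpler proof. arXiv:1206.2568, 2012.

\bibitem{YL} M.~Yuan and Y.~Lin. Model selection and estimation in regression with grouped variables. \emph{J. Roy. Statist. Soc. Ser. B}, 68(1):49--67, 2006.

\end{thebibliography}
\end{small}

\appendix
\section{Appendix}

Nothing below is used in Section~\ref{sec:proof}. We justify the correction made for $g=1$, and we check that \eqref{eq:old} also holds under two other readings of the hypothesis in \cite{KBH}.

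\subsection{Order $k$ is not enough when $g=1$}\label{app:g1}

For $k=1$, the matrix $\X=(1\ \ 1)$ is a $(1,1,\epsilon)$ expander with RIP-1 for every $\epsilon$. If $\xs=(1,0)$, then $\sigma=0$, yet $\xh=(0,1)$ solves \eqref{eq:program}.

The failure is not confined to $k=1$. Take $k=3$, $d=13$ and $\epsilon=2/39$. Let the columns of $\X$ be the vertices of the complete bipartite graph $K_{13,13}$, and let the rows be its edges. Two columns cover at least $2d-1$ rows and three cover at least $3d-2$. So $\X$ is a $(3,d,\epsilon)$ expander, and it satisfies \eqref{eq:rip} with $s=3$. Let $\xs$ and $\xh$ be the indicator vectors of the two sides. Both solve \eqref{eq:program}, since every feasible vector has coordinate sum $13$. The error is $26$, while $\sigma=10$ and the right side of \eqref{eq:old} is $700/27<26$. To have $n<p$, take the direct sum with the incidence matrix of the axis-parallel lines (rows) and the points (columns) of $\{1,\dots,14\}^{13}$, which obeys the same two covering bounds, and extend both vectors by zero.

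\subsection{Expansion of whole groups only}

The proof in \cite{KBH} applies expansion only to unions of at most $2k$ groups. Theorem~\ref{thm:main} remains true if only these sets are assumed to expand. Let $\cS$ be the union of $\Mk$, and let $\cT\supseteq\cS$ be the union of the groups with more than $2\epsilon dg$ ones in the rows $\Gamma(\cS)$. The count in Lemma~\ref{lem:nsp}, with $dg$ in place of $d$, shows that $\cT$ contains fewer than $2k$ groups.

Put $w_i:=\|\z_{\cG}\|_2\ge|z_i|$ for $i\in\cG$. Replacing $\z$ by $\w$ cannot decrease any $c_j$, and the level sets of $\w$ are unions of groups. So \eqref{eq:levels} gives $\sum_jc_j\le\epsilon d\|\w_{\cT}\|_1=\epsilon dg\|\z_{\cT}\|_{2,1}$. The sum over $i\notin\cT$ in \eqref{eq:rows} is at most $2\epsilon dg\|\z_{\cT^c}\|_{2,1}$. Since $\X\z=\mathbf0$, we get $\|\z_{\Mk}\|_{2,1}\le\|\z_{\cS}\|_1\le2\epsilon g\|\z\|_{2,1}$, and \eqref{eq:cone} finishes the proof.

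\subsection{Expansion of sets of size exactly $kg$}

Definition~\ref{def:expander} is the standard one \cite{BGIKS,BBC}, but Definition 1.1 of \cite{KBH} writes $|\cS|=s$ for $|\cS|\le s$. Suppose then that $g\ge2$, that only sets of exactly $s=kg$ columns are known to expand, and that model RIP-1 holds with $4\epsilon g<1-2\epsilon$.

Let $\X\z=\mathbf0$ with $\z\ne\mathbf0$, let $\cS$ index the $k$ largest $|z_i|$, and put $a_i:=|\Gamma(i)\cap\Gamma(\cS)|$. Let $\cB$ consist of $s-k$ columns outside $\cS$ with the largest $a_i$, and put $\theta:=\min_{i\in\cB}a_i$. Since $(1-\epsilon)ds\le|\Gamma(\cS\cup\cB)|\le ds-\sum_{i\in\cB}a_i$, we have $\sum_{i\in\cB}a_i\le\epsilon ds$. Outside $\cS$, every $|z_i|$ is at most $\tau:=\max\{\|\z_{\cS}\|_1/k,\ \|\z\|_1/(s-k)\}$. The vector $\z_{\cS}$ is $k$-block sparse, and $\X\z_{\cS}=-\X\z_{\cS^c}$ is supported on $\Gamma(\cS)$. Hence
\begin{align*}
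(1-2\epsilon)d\|\z_{\cS}\|_1\le\|\X\z_{\cS}\|_1\le\sum_{i\notin\cS}a_i|z_i|
&\le\tau\sum_{i\in\cB}(a_i-\theta)+\theta\|\z\|_1\\
&\le\tau\sum_{i\in\cB}a_i\le\epsilon d\max\{g\|\z_{\cS}\|_1,\ 2\|\z\|_1\}.
\end{align*}
As $\epsilon g<1-2\epsilon$, the maximum must be the second term. Thus any $k$ coordinates of $\z$ have $\ell_1$-norm at most $\frac{2\epsilon}{1-2\epsilon}\|\z\|_1$. Using this in \eqref{eq:groups}, and then \eqref{eq:cone}, gives \eqref{eq:old}.

\end{document}
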